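\documentclass[journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\GDP}{\Delta\textup{\texttt{GDP}}}

\begin{document}

\title{Perfectly Fair Representations for Continuous Sensitive Attributes in ReLU and Rational Generative Models}
\author{Claude}
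\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A representation is perfectly fair if it is independent of the sensitive attribute.
For a continuous attribute this is a continuum of constraints, and an encoder that sees only the input may be unable to meet them unless it is constant.
We show that, for a broad class of generative models, a dimension count suffices.
Suppose that the input $X\in\R^d$ has a density, that the attribute $S\in\R^q$ satisfies $q<d$, and that the data are a piecewise rational function of Gaussian, uniform or similar noise.
Then there is a deterministic encoder, rational on each of countably many cells, whose output is uniform on $[0,1]^{d-q}$ and exactly independent of $S$.
Moreover, every randomized classifier with piecewise analytic probabilities can be replaced by a deterministic one that has exactly the same joint law with $S$ and a finite label.
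For ReLU generators with Gaussian noise, this holds for all measurable probabilities bounded away from zero.
In such models, perfectly fair deterministic representations therefore approach the limit of the optimal fairness-accuracy trade-off of all randomized classifiers.
Examples show that the condition $q<d$ and the dimension $d-q$ cannot be improved over the class, and that existence fails for some analytic models in every dimension.
The results concern the population distribution. They also solve Fisher's problem of the Nile for this class of models.
\end{abstract}

\section{Introduction}

Fair Representation Learning (FRL) \cite{zemel} looks for an encoder whose output carries no information about a sensitive attribute.
Such an output can be released once and used for many tasks, because every prediction head built on it satisfies demographic parity.

Many sensitive attributes, such as age and income, are continuous \cite{mary,jiang}.
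Kong, Kim and Kim \cite{kong} developed FRL for this case.
They measure the unfairness of a deterministic encoder $h$ by the Expectation of Integral Probability Metrics (EIPM), show how to estimate it, and minimize the prediction risk subject to $\textup{EIPM}\le\delta$.
Their first theorem says that $\textup{EIPM}=0$ makes every bounded head fair.

This leaves a basic question open. Does a useful encoder with $\textup{EIPM}=0$ exist?
When the attribute takes finitely many values and the input has a density, the theorem of Dvoretzky, Wald and Wolfowitz \cite{dww} answers it: deterministic classifiers can do whatever randomized ones can.
That theorem fails for a continuum of distributions, and the only perfectly fair encoders may be the constants.
In fact the question is an old one.
In 1936 Fisher \cite{fisher} asked whether farmland can be divided so that each household receives a fixed share of the yield at every height of the Nile.
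With the location as the input and the height as the sensitive attribute, such a division is a perfectly fair encoder.

The aim of this paper is to answer the question for models in which the data are a piecewise rational function of simple noise.
These include ReLU generators of any width and depth.
We show that it is enough for the dimension $d$ of the input to exceed the dimension $q$ of the attribute.
We assume no symmetry, no exponential family structure and no low-dimensional sufficient statistic.

The proof has two parts.
First, when $d>q$, all the conditional laws of the input solve one common linear partial differential equation.
This follows by comparing a space of differential operators of dimension about $k^{2d}$ with a space of distributions of dimension $O(k^{d+q})$.
Second, any such equation allows the randomness of an encoder to be removed from a thin lens-shaped region with no error at all.
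Countably many lenses exhaust the input space.

Our contributions are as follows. In the first three, the input has a density, the label is finite and $d>q$.
\begin{itemize}
\item In every rational model, we construct a perfectly fair deterministic representation that keeps $d-q$ dimensions of the input (Theorem~\ref{thm:exist}).
\item We extend the Dvoretzky--Wald--Wolfowitz theorem to continuous attributes. The extension covers piecewise analytic classifiers in rational models, and measurable classifiers with probabilities bounded away from zero in ReLU models with Gaussian noise (Theorem~\ref{thm:derand}).
\item In these ReLU models, we identify the best risk of perfectly fair deterministic representations with the limit of the optimal trade-off curve of randomized classifiers (Corollary~\ref{cor:acc}).
\item We show by examples that the dimension condition, some structure beyond analyticity, and the use of infinitely many cells are all needed (Proposition~\ref{pro:sharp}).
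\end{itemize}

\section{Preliminary}

\subsection{Notation}

Let $X\in\R^d$ be the input, $S\in\R^q$ the sensitive attribute, where $q\ge1$, and $Y$ a label with finitely many values. We write $W=(S,Y)$ and $[J]=\{1,\dots,J\}$.
An \emph{encoder} is a Borel map $h$ on $\R^d$. It has access neither to $S$ nor to external randomness.
A \emph{randomized classifier} is a Borel map $\pi=(\pi_1,\dots,\pi_J)$ from $\R^d$ to the probability simplex.

A \emph{cell} is an open set defined by finitely many strict polynomial inequalities.
A map is \emph{cellwise rational} on an open set $O$ if countably many disjoint cells in $O$ cover it up to a Lebesgue null set, and the map is rational and without poles on each cell.
\emph{Cellwise constant} is defined in the same way.

\subsection{Fair representations and fair classifiers}

The fairness measure of \cite{kong} for a representation $Z=h(X)$ is
$$\textup{EIPM}_{\mathcal V}(Z;S)=\E_S\big[\textup{IPM}_{\mathcal V}(\mbP_{Z|S},\mbP_Z)\big].$$
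When $\textup{IPM}_{\mathcal V}$ is a metric, this vanishes exactly when $Z$ is independent of $S$. We then call $h$ \emph{perfectly fair}.
For a randomized classifier we use generalized demographic parity \cite{jiang},
$$\GDP(\pi)=\sum_{j\in[J]}\E\big|\E[\pi_j(X)\mid S]-\E\pi_j(X)\big|.$$

\textbf{Categorical sensitive attribute case}
If $X$ has a density and $W$ takes finitely many values, every $\pi$ has a deterministic replacement with the same joint law with $W$ \cite{dww}.
An explicit fair regression function that does not use a binary attribute is given in \cite{chzhen}.
The value of randomization in fair learning is studied in \cite{agarwal}, and the limits of perfect erasure on finite alphabets in \cite{chowdhury}.
Linear concept erasure \cite{belrose} removes a low-dimensional subspace, but protects only against linear heads.

\textbf{Continuous sensitive attribute case}
A perfectly fair encoder is an ancillary statistic for the family $\{\mbP_{X|S=s}\}$.
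Feller \cite{feller} showed that a nontrivial one need not exist.
Randomization can be removed approximately under weak conditions \cite{aumann}.
Kingman and Robertson \cite{kingman} gave an abstract criterion for exact removal, which must be verified on every set of positive measure.

For exponential families with polynomial constraints, Wijsman \cite{wijsman} used differential operators with constant coefficients to construct \emph{randomized} tests of constant size. This is the closest predecessor of our Theorem~\ref{thm:stein}.
Linnik and his school obtained nonrandomized tests in special families \cite{linnik}. See \cite{kagan} for the history and for open problems.
Ch\`eze and Ollivier \cite{cheze} solve the problem of the Nile when the flood acts on a location only through its altitude, which is then a sufficient statistic. They remark that more parameters would call for a space of larger dimension than their number.
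In our models $X$ itself may be minimal sufficient, so there are no level sets along which to cut.

\subsection{Generative models}

\begin{assumption}[Rational model]\label{ass:rat}
The input $X$ has a Lebesgue density, and $(X,S,Y)$ is a function of a latent vector $U\in\R^n$ with density $w$.
There is a nonzero polynomial $P$ such that, on each of the finitely many connected components of $\{P\ne0\}$, one of the following holds:
\begin{enumerate}
\item $w=0$;
\item $w$ is smooth and positive, $\nabla\log w$ and $(X,S)$ are rational functions of $U$, and $Y$ is constant.
\end{enumerate}
\end{assumption}

\begin{assumption}[ReLU model]\label{ass:relu}
The input $X$ has a Lebesgue density.
The latent vector $U$ is standard Gaussian, conditioned on a finite union of $n$-dimensional polyhedra with disjoint interiors (the union may be $\R^n$).
On the interior of each polyhedron, $(X,S)$ is an affine function of $U$ and $Y$ is constant.
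\end{assumption}

Assumption~\ref{ass:relu} implies Assumption~\ref{ass:rat}. Neither restricts the latent dimension $n$.

\begin{example}[Deep generative models]
Let $(X,S)$ be the output of a ReLU network with Gaussian input, add Gaussian noise to $X$, and let $Y$ be the index of the largest of several further outputs. Then Assumption~\ref{ass:relu} holds.
Assumption~\ref{ass:rat} also allows products and quotients in the network, and uniform, gamma, beta or Student latent variables.
\end{example}

\begin{example}[Explicit densities]\label{ex:dens}
With $U=(X,S)$, Assumption~\ref{ass:rat} covers every joint density with a piecewise rational logarithmic gradient.
One instance is $X=(S,S^2)+\xi$ with $S$ uniform on $[0,1]$ and independent $\xi\sim N(0,I_2)$. Here $X$ is minimal sufficient for $S$.
\end{example}

\section{Perfectly fair representations for continuous sensitive attributes}

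Section~\ref{sec:exist} states the existence theorem, Section~\ref{sec:derand} the derandomization theorem, and Section~\ref{sec:acc} their consequences for accuracy.
Section~\ref{sec:anc} returns to Fisher's problem. The proofs are in the Appendix.

\subsection{Existence}\label{sec:exist}

\begin{theorem}[Perfect fairness costs at most $q$ dimensions]\label{thm:exist}
Suppose that Assumption~\ref{ass:rat} holds and $d>q$.
Then there is a cellwise rational encoder $h:\R^d\to[0,1]^{d-q}$ such that $h(X)$ is uniformly distributed and independent of $S$.
After a $\mbP_X$-null set is removed, every nonempty level set of $h$ is a countable union of $q$-dimensional manifolds.
\end{theorem}

For jointly Gaussian data, $d-q$ linear features independent of $S$ are obtained by projection.
Theorem~\ref{thm:exist} gives the same count for every rational model, however nonlinear the dependence on $S$ is.
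It does not by itself say that the representation predicts a given label well. We turn to this next.

\subsection{Exact derandomization}\label{sec:derand}

We call $\pi$ \emph{piecewise analytic} if it is real analytic on an open set whose complement is Lebesgue null.
Every softmax network with ReLU, SELU, sigmoid or tanh activations has this property.

\begin{theorem}[Exact derandomization]\label{thm:derand}
Let $d>q$, and let $\pi$ be a randomized classifier. Suppose that either
\begin{enumerate}
\item Assumption~\ref{ass:rat} holds and $\pi$ is piecewise analytic, or
\item Assumption~\ref{ass:relu} holds and $\inf_{x,j}\pi_j(x)>0$.
\end{enumerate}
Then there is a Borel map $g:\R^d\to[J]$ such that
\begin{equation}\label{eq:derand}
\mbP(g(X)=j\mid S,Y)=\E[\pi_j(X)\mid S,Y]\quad\text{almost surely, for every } j\in[J].
\end{equation}
In the first case $g$ can be chosen cellwise constant.
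\end{theorem}

Equation (\ref{eq:derand}) preserves the whole joint law of the decision, the attribute and the label.
It therefore preserves the risk under every loss, as well as demographic parity, equal opportunity and equalized odds.
The second case requires no continuity of $\pi$. This matters because optimal fair classifiers arise as weak limits and need not be regular.

\subsection{Accuracy under perfect fairness}\label{sec:acc}

Fix a real-valued loss $l(j,y)$, and define
$$\cL(\pi)=\E\sum_{j\in[J]}\pi_j(X)\,l(j,Y),\qquad \cL^*(\delta)=\inf\{\cL(\pi):\GDP(\pi)\le\delta\}.$$
Thus $\cL^*$ is the best trade-off available to any method, even one that randomizes and constrains only its final prediction.

\begin{corollary}[Accuracy of perfectly fair representations]\label{cor:acc}
Let $d>q$.
\begin{enumerate}
\item Under Assumption~\ref{ass:rat}, let $\pi$ be piecewise analytic with $\GDP(\pi)=0$.
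Then the encoder $h$ in Theorem~\ref{thm:exist} can be chosen so that $g=f\circ h$ satisfies (\ref{eq:derand}) for a head $f$ that is a step function of the first coordinate.
\item Under Assumption~\ref{ass:relu},
$$\inf\big\{\E\,l(f(h(X)),Y):\ h\text{ is a perfectly fair encoder},\ f\text{ is a head}\big\}=\lim_{\delta\downarrow0}\cL^*(\delta).$$
\end{enumerate}
\end{corollary}

In a ReLU model with $d>q$, one can thus require determinism, exact fairness and fairness of the whole representation without raising the limiting optimal risk.
The encoders in the second part are only measurable, and we do not claim that the infimum is attained.

\subsection{Extension to ancillary statistics}\label{sec:anc}

The variable $S$ may also be a statistical parameter with a prior.
If $s\mapsto\mbP_{X|S=s}$ is continuous in total variation, then $h(X)$ in Theorem~\ref{thm:exist} is uniform for \emph{every} $s$ in the support of the prior.

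For the problem of the Nile, $d=2$ and $q=1$.
Suppose that the fertility $p(x,s)$ is integrable, has a piecewise rational logarithmic gradient as in Example~\ref{ex:dens}, and is continuous in $s$ as an element of $L^1(dx)$.
Then the preimages under $h$ of consecutive intervals divide the land in any prescribed proportions, at all heights simultaneously.

As a second example, let $X$ be the order statistics of a sample of size $d\ge3K$ from a mixture of $K$ univariate normal laws with unknown weights, means and variances.
Give the weights a uniform prior, the means a Gaussian prior and the standard deviations an exponential prior.
This is a rational model with $q=3K-1$.
Hence a fixed function of the order statistics yields $d-3K+1$ independent uniform variables, whatever the parameters are.

\section{Theoretical analysis}

We now state the two results behind Theorems~\ref{thm:exist} and~\ref{thm:derand}, and then examine the assumptions.

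\subsection{A differential equation common to all sensitive values}

A \emph{common Stein operator} is a nonzero linear differential operator $D$ on $\R^d$ with real polynomial coefficients such that
\begin{equation}\label{eq:stein}
\E[D\varphi(X)\mid W]=0\quad\text{almost surely, for every }\varphi\in C_c^\infty(\R^d).
\end{equation}
The point is that $D$ does not depend on $W$.

\begin{theorem}[Existence of a common Stein operator]\label{thm:stein}
Let $d>q$.
\begin{enumerate}
\item Under Assumption~\ref{ass:rat}, a common Stein operator exists.
\item Under Assumption~\ref{ass:relu}, there are a finite union $\cN$ of hyperplanes, nonzero vectors $v_i$ and affine functions $a_i$ such that
$$D=(\partial_{v_1}+a_1)\cdots(\partial_{v_k}+a_k)$$
satisfies $\E[D\varphi(X)\mid W]=0$ for every $\varphi\in C_c^\infty(\R^d\setminus\cN)$.
\end{enumerate}
\end{theorem}

For the model $X=(S,S^2)+\xi$, one can take $D=(x_2-\partial_2)-(x_1-\partial_1)^2$.
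In general, the first part uses Bernstein's theory of holonomic modules \cite{bernstein}.
The holonomicity of integrals over semialgebraic sets is known \cite{oaku}, and we include the version we need.
The elimination of variables by counting dimensions follows Zeilberger \cite{zeilberger}.
Holonomic functions were connected to Stein operators for a single univariate law in \cite{azmoodeh}.

\begin{remark}
Apply the first part with $Y$ constant, and let $\varphi$ be a small, compactly supported spline of high order.
Then $\pi_1=\frac12+D\varphi$ and $\pi_2=1-\pi_1$ define a piecewise analytic classifier with $\GDP(\pi)=0$.
Hence the first part of Corollary~\ref{cor:acc} always has nonconstant instances.
\end{remark}

\subsection{From a differential equation to a deterministic encoder}

Let $O\subset\R^d$ be open, and let $\cZ\subset\R$ be a finite union of disjoint compact intervals of positive length.
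We call $\rho:O\times\cZ\to(0,\infty)$ \emph{admissible} if $\int\rho(x,z)\,dz=1$ for all $x$, and every point of $O$ has a complex neighborhood to which $\rho$ extends as a function that is holomorphic in $x$ and jointly continuous in $(x,z)$.

\begin{proposition}[Lens construction]\label{pro:lens}
Suppose that $d\ge2$, that $X$ has a density, and that a common Stein operator exists.
For every admissible $\rho$ there is a cellwise rational $h:O\to\cZ$, mapping each cell into one interval of $\cZ$, such that
$$\E\Big[\one_O(X)\Big(f(h(X))-\int_{\cZ} f(z)\rho(X,z)\,dz\Big)\,\Big|\,W\Big]=0$$
for every bounded Borel function $f$ on $\cZ$.
\end{proposition}

No ellipticity or other condition on $D$ is needed.
The reason is that, in the coordinates of a thin lens, every operator is a small perturbation of an ordinary derivative across the lens.
The scheme of exhausting a domain by rescaled local modifications is borrowed from convex integration \cite{muller}.

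\subsection{Necessity of the assumptions}

\begin{proposition}[Sharpness]\label{pro:sharp}
Let $\xi\sim N(0,I_d)$ be independent of $S$.
\begin{enumerate}
\item Let $S\sim N(0,I_q)$, $X_i=S_i+\xi_i$ for $i\le\min(d,q)$, and $X_i=\xi_i$ otherwise.
If $d\le q$, every perfectly fair encoder is almost surely constant.
If $d>q$ and $h$ is perfectly fair, then almost surely the conditional law of $X$ given $h(X)$ gives no mass to any set of Hausdorff dimension less than $q$.
\item There is a ReLU model with $d=q=1$ in which a randomized classifier with $\GDP=0$ has error $1/6$, while every deterministic one with $\GDP=0$ has error $1/2$.
\item Let $d\ge2$, let $S$ be uniform on $[0,1]$, and let $X=(e^{a_1S},\dots,e^{a_dS})+\xi$ with $a_i\in\R$.
A perfectly fair encoder that is not almost surely constant exists if and only if $a_1,\dots,a_d$ are linearly dependent over $\mathbb Q$.
\item Let $X$ be uniform on $(1,2)^2$ and $S=X_1X_2$.
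Every perfectly fair semialgebraic encoder $h:\R^2\to\R$ almost surely takes values in a finite set.
\end{enumerate}
\end{proposition}

The first part is the classical argument of Feller \cite{feller} and Basu \cite{basu}. It shows that Theorem~\ref{thm:exist} cannot be improved over the class for any $d$ and $q$.
The second part shows that Corollary~\ref{cor:acc} needs $d>q$.
The models in the third part are analytic and satisfy the distributional assumptions of \cite{kong}, so smoothness and high dimension alone do not give existence.
The fourth part shows that finitely many cells are not enough in Theorem~\ref{thm:exist}.

\section{Discussion}

Our results describe what is achievable when the distribution is known.
They give no finite-sample algorithm, and the encoders we construct are discontinuous.
The third part of Proposition~\ref{pro:sharp} also shows that exact fairness can be lost under arbitrarily small changes of the model.
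It would be useful to know how many cells are needed to reach $\textup{EIPM}\le\delta$ with nearly optimal risk.

We proved the second part of Corollary~\ref{cor:acc} only for ReLU models, where the operator $D$ factors into first-order operators.
We do not know whether it holds for all rational models.
We also do not know which rational models admit a continuous encoder in Theorem~\ref{thm:exist}.

\appendices
\section{Proof for main theorems}
\numberwithin{equation}{section}

\subsection{Additional notations and technical lemmas}

Let $\cA_N$ be the algebra of differential operators on $\R^N$ with real polynomial coefficients.
Let $\cB^N_k$ be the span of the operators $y^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le k$, so that $\dim\cB_k^N=\binom{k+2N}{2N}$.
A finitely generated left $\cA_N$-module $M$ is \emph{holonomic} if $\dim(\cB^N_k\mu)=O(k^N)$ for every $\mu\in M$. It suffices to check this for generators.
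The first three lemmas are standard.

\begin{lemma}[Bernstein; see {\cite[Ch.~18]{coutinho}}]\label{lem:bern}
If $M$ is a holonomic $\cA_{n+N}$-module in the variables $(u,y)\in\R^n\times\R^N$, then $M/\sum_i\partial_{u_i}M$ is a holonomic $\cA_N$-module (possibly zero).
\end{lemma}

\begin{lemma}[Cauchy--Kovalevskaya; {\cite[Thm.~9.4.5]{hormander}}]\label{lem:ck}
There are $\kappa_0,C_0>0$, depending only on $d$ and $k$, with the following property.
In the variables $(\eta,\tau)\in\C^{d-1}\times\C$, consider the polydisc of radius $8$ about $(0,\sigma)$.
Let $R$ be an operator of order at most $k$ whose coefficients are holomorphic and bounded by $\kappa_0$ there, and let $b$ be holomorphic and bounded there.
Then the problem
$$(\partial_\tau^k+R)V=b,\qquad \partial_\tau^jV|_{\tau=\sigma}=0\quad(j<k)$$
has a unique holomorphic solution on the concentric polydisc of radius $4$, and $|V|\le C_0\sup|b|$.
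\end{lemma}

\begin{lemma}[Vitali; {\cite[Ch.~IV, \S3]{saks}}]\label{lem:vitali}
Let $O$ be open. For each $x\in O$, let $\Lambda_x$ be a compact set of positive volume containing $x$, and consider its images under all sufficiently small dilations about $x$.
Then countably many of these images are disjoint, lie in $O$, and cover $O$ up to a null set.
\end{lemma}

The next lemma is essentially due to Gutmann, Kemperman, Reeds and Shepp \cite{gkrs}.

\begin{lemma}\label{lem:xray}
Let $v_1,\dots,v_k$ be nonzero vectors, $Q\subset\R^d$ a bounded Borel set, and $\pi$ a randomized classifier.
There is a Borel map $g:Q\to[J]$ such that, for all $i$ and $j$, the function $(\one_{\{g=j\}}-\pi_j)\one_Q$ integrates to zero on almost every line parallel to $v_i$.
\end{lemma}

\begin{proof}
The randomized classifiers on $Q$ with the same line integrals as $\pi$ form a nonempty, convex, weak$^*$ compact subset of $L^\infty(Q)^J$. Let $\pi'$ be an extreme point.
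If $\pi'$ is not deterministic, two of its coordinates exceed some $c>0$ on a set $E$ of positive measure.
Translation is continuous in $L^1$, so $E_0=\bigcap_{A\subset[k]}(E-t\sum_{i\in A}v_i)$ has positive measure for some $t>0$.

Apply the $k$ difference operators $u\mapsto u(\cdot-tv_i)-u$ to $\one_{E_0}$.
The resulting function $u$ vanishes outside $E$, satisfies $|u|\le2^k$, and has zero integrals along all the directions $v_i$.
It is nonzero, because a nonzero function with bounded support is not periodic.
Moving the amount $\pm c2^{-k}u$ between the two coordinates of $\pi'$ contradicts extremality.
\end{proof}

We use two further facts, both of which hold because $X$ has a density.
First, an operator satisfying (\ref{eq:stein}) has order at least one, since a nonzero polynomial cannot vanish at $X$ almost surely.
Second, (\ref{eq:stein}) extends to every bounded, compactly supported $\varphi$ for which the weak derivatives occurring in $D$ are bounded.
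Indeed, the derivatives of the mollifications of $\varphi$ converge boundedly and almost everywhere.
The same facts hold in the second part of Theorem~\ref{thm:stein}, for $\varphi$ supported off $\cN$.

\subsection{Proof for Theorem \ref{thm:stein}}

\begin{proof}[Proof of part 1]
Replacing each $U_i$ by $U_i/(1+|U_i|)$ preserves Assumption~\ref{ass:rat}, because this map, its inverse and its Jacobian are rational on each orthant.
So we may assume that $U$ is bounded.
Put $N=d+q$ and write $(X,S)=G(U)$.
Multiply $P$ by all the denominators of $G$ and $\nabla\log w$, and square the result.
Fix a component $\Omega$ of $\{P\ne0\}$ on which $w>0$.
Then $\Omega$ is bounded, $P>0$ on $\Omega$, and $P=0$ on $\partial\Omega$. Also $PG$, $P\nabla G$ and $P\nabla\log w$ are polynomial on $\Omega$.
Define the measure $\mu_\Omega=\mbP((X,S)\in\cdot\,,\ U\in\Omega)$. We claim that
\begin{equation}\label{eq:growth}
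\dim(\cB_k^N\mu_\Omega)=O(k^{d+q}).
\end{equation}

For a polynomial $a(u)$, an integer $j\ge0$, a multi-index $\gamma$ and a real $\lambda\ge j$, define a distribution on $\R^{n+N}$ by
$$\langle T_\lambda[a,j,\gamma],\Phi\rangle=\int_\Omega a\,P^{\lambda-j}\,(\partial_y^\gamma\Phi)(u,G(u))\,w\,du .$$
Put $T_\lambda=T_\lambda[1,0,0]$.
If $\lambda\ge j+1$, each of the operators $u_i,y_l,\partial_{y_l},\partial_{u_i}$ maps $T_\lambda[a,j,\gamma]$ to a linear combination of terms
$$T_\lambda[a',j+1,\gamma'],\qquad \deg a'\le\deg a+C,\quad|\gamma'|\le|\gamma|+1,$$
where $C$ depends only on the model.
This is immediate for $u_i$ and $\partial_{y_l}$, and for $y_l$ it follows from Leibniz's rule.
For $\partial_{u_i}$, use
$$(\partial_{u_i}\partial_y^\gamma\Phi)(u,G)=\partial_i\big[(\partial_y^\gamma\Phi)(u,G)\big]-\sum_l\partial_iG_l\,(\partial_{y_l}\partial^\gamma_y\Phi)(u,G)$$
and integrate the first term by parts.
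To see that no boundary term appears, insert the cutoff $\theta(P/\epsilon)$, where $\theta$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$.
It has compact support in $\Omega$.
Since $\lambda-j\ge1$, the term containing its derivative is at most a constant times $\int_{\Omega\cap\{P<\epsilon\}}w$, which tends to zero.

For $\lambda\ge k\ge1$, it follows that $\cB_k^{n+N}T_\lambda$ lies in the span of the $T_\lambda[a,k,\gamma]$ with $\deg a\le Ck$ and $|\gamma|\le k$.
Its dimension is therefore at most $C'k^{n+N}$, with $C'$ independent of $\lambda$ and $k$.
This bound says that all determinants $\det(\langle Q_iT_\lambda,\Phi_{i'}\rangle)$ of larger size vanish, where $Q_i\in\cB_k^{n+N}$ and the $\Phi_{i'}$ are test functions.
Such a determinant is analytic for $\lambda>0$ and continuous at $\lambda=0$.
So the bound also holds for $\lambda=0$, and $M=\cA_{n+N}T_0$ is holonomic.

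The elements of $M$ have bounded support in $u$.
Integration over $u$ is therefore an $\cA_N$-linear map from $M$ to the distributions on $\R^N$.
It vanishes on each $\partial_{u_i}M$ and sends $T_0$ to $\mu_\Omega$.
Lemma~\ref{lem:bern} now gives (\ref{eq:growth}).

Finally, consider the linear map $Q\mapsto(Q\mu_\Omega)_\Omega$ on the space $\cB_k^d$ of operators in $x$ and $\partial_x$ alone.
The domain has dimension $\binom{k+2d}{2d}$, and the image has dimension $O(k^{d+q})$.
Since $2d>d+q$, the kernel contains some $Q\neq0$ when $k$ is large.
Let $D$ be the formal adjoint of $Q$. Then
$$\E\big[D\varphi(X)\,\psi(S)\,\one_\Omega(U)\big]=0$$
for all test functions $\varphi,\psi$ and all $\Omega$.
Since $Y$ is constant on each $\Omega$, this proves (\ref{eq:stein}).
\end{proof}

\begin{proof}[Proof of part 2]
Let $\cM$ be the set of finite products, possibly empty, of operators $\partial_v+a$ with $v\ne0$ and $a$ affine. We first show that
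\begin{equation}\label{eq:ore}
\text{for all } M\in\cM \text{ and } Q\in\cA_d,\text{ there is } M'\in\cM \text{ with } QM'\in M\cA_d .
\end{equation}
For a single factor $L$, put $Q_0=Q$ and $Q_{j+1}=Q_jL-LQ_j$.
Then $QL^m=\sum_j\binom mjL^{m-j}Q_j$.
Commutation with $L$ lowers the total degree in $(x,\partial)$, so $Q_m=0$ for large $m$, and hence $QL^m\in L\cA_d$.
For $M=LM_1$, write $QL^m=LQ'$ and apply the induction hypothesis to $M_1$ and $Q'$. This proves (\ref{eq:ore}).

Consider one of the polyhedra, on which $X=F(U)$ and $S=H(U)$ with $F,H$ affine.
For each nonempty face $\Sigma$, including the polyhedron itself, put
$$T_\Sigma(\varphi,\psi)=\int_\Sigma\varphi(F(u))\,\psi(H(u))\,e^{-|u|^2/2}\,du,$$
where $du$ is Lebesgue measure on $\Sigma$.
Choose a finite union $\cN$ of hyperplanes that contains $F(\Sigma)$ whenever $F$ has rank less than $d$ on $\Sigma$, for all faces of all the polyhedra.
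Say that $Q$ \emph{annihilates} $\Sigma$ if $T_\Sigma(Q\varphi,\psi)=0$ for all $\varphi\in C_c^\infty(\R^d\setminus\cN)$ and $\psi\in C_c^\infty(\R^q)$.
These operators form a right ideal.
If $M_1,M_2\in\cM$ annihilate two families of faces, then by (\ref{eq:ore}) some $M_2M'\in\cM\cap M_1\cA_d$ annihilates both.

We show by induction on $\dim\Sigma$ that every face has an annihilator in $\cM$.
If $F$ has rank less than $d$ on $\Sigma$, the identity is one.
Otherwise, let $F_0$ and $H_0$ be the linear parts of $F$ and $H$ on the tangent space of $\Sigma$.
The adjoint $F_0^*$ is injective and $d>q$, so there is $b\ne0$ in $\R^d$ with $H_0F_0^*b=0$.
Put $e=F_0^*b$ and $v=F_0e$. Then $v\neq0$, because $b\cdot v=|e|^2$.
On $\Sigma$ we have $e\cdot u=b\cdot F(u)+c$ for a constant $c$, and $H$ is constant in the direction $e$.
With $L=\partial_v-b\cdot x-c$, the divergence theorem gives
$$T_\Sigma(L\varphi,\psi)=\sum_{\Sigma'}(e\cdot\nu_{\Sigma'})\,T_{\Sigma'}(\varphi,\psi).$$
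The sum runs over the facets $\Sigma'$ of $\Sigma$, with outer normals $\nu_{\Sigma'}$.
By induction some $M\in\cM$ annihilates all these facets, and then $LM$ annihilates $\Sigma$.
Take for $D$ a common annihilator in $\cM$ of all the polyhedra. Since $Y$ is constant on each of them, the result follows.
\end{proof}

\subsection{Proof for Proposition \ref{pro:lens}}

\begin{proof}
Let $k\ge1$ be the order of $D$.
Remove from $O$ the closed null set on which all coefficients of order $k$ vanish.

\textbf{Step 1: the local claim.}
Fix $x_0\in O$.
After a rigid motion and division of $D$ by a constant, we may write $x=(y,t)\in\R^{d-1}\times\R$ and assume that $x_0=0$ and that the coefficient of $\partial_t^k$ equals $1$ at the origin.
For $r,\epsilon\in(0,1]$, put
$$\eta=y/r,\qquad\chi=1-\sum_i\eta_i^2,\qquad\ell=\epsilon r\chi,\qquad\tau=t/\ell .$$
The sets $\Lambda^-=\{|\eta|<1,\ 0<\tau<1\}$ and $\Lambda^+=\{|\eta|<1,\ 1<\tau<2\}$ have equal volume.
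The \emph{lens} $\Lambda$ is the closure of their union.
For fixed $\epsilon$, changing $r$ dilates $\Lambda$ about $x_0$.

We claim that there is $\epsilon$ for which the following holds for all small $r$.
There are a map $h:\Lambda^-\to\cZ$ of the required form and an admissible density $\rho+e$ on $\Lambda^+$ such that, for every bounded Borel $f$, some $\varphi\in W^{k,\infty}(\R^d)$ supported in $\Lambda$ satisfies
\begin{equation}\label{eq:local}
D\varphi(x)=\begin{cases}f(h(x))-\int f(z)\rho(x,z)\,dz&\text{for almost every }x\in\Lambda^-,\\[2pt] \int f(z)e(x,z)\,dz&\text{for almost every }x\in\Lambda^+.\end{cases}
\end{equation}

\textbf{Step 2: the operator in lens coordinates.}
Write $\chi_i=\partial\chi/\partial\eta_i$. For any function $V(\eta,\tau)$,
\begin{equation}\label{eq:chain}
\partial_t(\ell^jV)=\ell^{j-1}\partial_\tau V,\qquad
\partial_{y_i}(\ell^jV)=\epsilon\,\ell^{j-1}\big(\chi\partial_{\eta_i}-\chi_i\tau\partial_\tau+j\chi_i\big)V .
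\end{equation}
Hence $D(\ell^kV)=\tilde DV$, where $\tilde D=\partial_\tau^k+R$ has order $k$ and polynomial coefficients in $(\eta,\tau)$.
Every term of $D$ other than the $\partial_t^k$ term acquires a factor $\epsilon$ or $\ell$, and the coefficient of that term is $1+O(r)$.
Let $\Delta_a\subset\C^d$ be the polydisc of radius $a$ about the origin.
Then the coefficients of $R$ are $O(r+\epsilon)$ on $\Delta_{10}$.
Let $c(\eta,\tau)=1+O(r+\epsilon)$ be the coefficient of $\partial_\tau^k$ in $\tilde D$.

Let $\sigma\in[0,1]$, and let $b(\eta)$ be holomorphic and bounded for $\max_i|\eta_i|<9$.
Denote by $K_\sigma[b]$ the solution of
$$\tilde DK=0,\qquad\partial_\tau^jK|_{\tau=\sigma}=0\quad(j<k-1),\qquad\partial_\tau^{k-1}K|_{\tau=\sigma}=b/c(\cdot,\sigma).$$
Put $p_\sigma(\tau)=(\tau-\sigma)^{k-1}/(k-1)!$ and apply Lemma~\ref{lem:ck} to $K-p_\sigma b/c(\cdot,\sigma)$, using Cauchy's estimates for the derivatives of $b$.
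For small $r+\epsilon$, we find that $K_\sigma[b]$ exists on $\Delta_3$ and satisfies
\begin{equation}\label{eq:K}
\sup_{\Delta_3}\big|K_\sigma[b]-b\,p_\sigma\big|\le C(r+\epsilon)\sup|b| .
\end{equation}
By uniqueness, $K_\sigma[b]$ is linear in $b$ and is real for real data.
By uniqueness and Montel's theorem, it depends continuously on $(\sigma,b)$, locally uniformly on $\Delta_3$.

\textbf{Step 3: the encoder and the correction.}
The quantile function of $\rho(0,\cdot)$ maps consecutive subintervals of $[0,1]$ onto the intervals of $\cZ$, each by a $C^1$ diffeomorphism.
Approximate each of these diffeomorphisms in $C^1$ by a polynomial with the same end values, and call the resulting map $\Psi$.
Its inverse $\Gamma:\cZ\to[0,1]$ is $C^1$, and $\Psi$ carries Lebesgue measure to the density $\omega=\Gamma'$.
The number $\beta=\sup_z|\omega(z)-\rho(0,z)|$ can be made arbitrarily small, and we take $\beta\le1$.
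For an integer $m\ge1$, define
$$h(x)=\Psi(\{m\tau\}),\qquad x\in\Lambda^-,$$
where $\{\cdot\}$ denotes the fractional part.
Up to a null set, $\Lambda^-$ is a finite union of cells $\{|y|<r,\ a\ell<t<a'\ell\}$, on each of which $h$ is rational with values in one interval.

Write $x(\eta,\sigma)=(r\eta,\epsilon r\chi\sigma)$. For small $r$ and $z\in\cZ$, define
$$H_z=\frac{\omega(z)}m\sum_{i=0}^{m-1}K_{(i+\Gamma(z))/m}[1]-\int_0^1K_\sigma\big[\rho(x(\cdot,\sigma),z)\big]\,d\sigma .$$
As $r\to0$, we have $\rho(x(\eta,\sigma),z)\to\rho(0,z)$ uniformly in $z$, $\sigma$ and complex $\eta$ with $\max_i|\eta_i|<9$.
The sum $m^{-1}\sum_ip_{(i+\Gamma(z))/m}$ is a Riemann sum for $\int_0^1p_\sigma\,d\sigma$.
So (\ref{eq:K}) gives
\begin{equation}\label{eq:H}
\sup_{z\in\cZ}\,\sup_{\Delta_3}|H_z|\le C\big(\epsilon+\beta+m^{-1}\big)+o(1)\qquad(r\to0),
\end{equation}
where $C$ does not depend on $r,\epsilon,m$ or $\Psi$.

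Fix a real polynomial $\zeta(\tau)$ such that $\zeta-1$ has a zero of order at least $k$ at $1$, and $\zeta$ has a zero of order at least $k$ at $2$. On $\Lambda^+$, put
$$e(x,z)=\tilde D(\zeta H_z)(\eta,\tau).$$
By (\ref{eq:H}) and Cauchy's estimates, we can fix $\epsilon,m,\Psi$ so that $|e|\le\frac12\min_z\rho(0,z)$ for all small $r$.
Then $\rho+e>0$ on $\Lambda^+\times\cZ$ for all small $r$.
Near each point of $\Lambda^+$, the function $e$ is holomorphic in $x$ and jointly continuous in $(x,z)$.

\textbf{Step 4: the test function.}
For a bounded Borel $f$, put
$$b_\sigma(\eta)=f(\Psi(\{m\sigma\}))-\int f(z)\rho(x(\eta,\sigma),z)\,dz,\qquad
V(\eta,\tau)=\int_0^{\min(\tau,1)}K_\sigma[b_\sigma](\eta,\tau)\,d\sigma ,$$
for $|\eta|\le1$ and $0\le\tau\le2$.
By the initial conditions of $K_\sigma$, every derivative of $V$ of order at most $k$ is obtained by differentiating under the integral sign, with one exception: for almost every $\tau<1$, the derivative $\partial_\tau^kV$ has the additional term $b_\tau/c$.
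Hence $V\in W^{k,\infty}$, its derivatives of order less than $k$ vanish at $\tau=0$, and $\tilde DV=b_\tau$ almost everywhere on $\{\tau<1\}$.

For $\tau\ge1$, the substitution $\sigma=(i+\Gamma(z))/m$ and Fubini's theorem give
$$V=\int f(z)H_z\,dz .$$
If $f=1$, then $b_\sigma=0$ and so $\int e(x,z)\,dz=0$. Thus $\rho+e$ is admissible.

Let $\varphi=\ell^kV$ on $\Lambda^-$, $\varphi=\ell^k\zeta V$ on $\Lambda^+$, and $\varphi=0$ outside $\Lambda$.
Its derivatives of order less than $k$ match across the surfaces $\tau=0,1,2$.
By (\ref{eq:chain}), we have $|\partial^\alpha\varphi|\le C_f\,\ell^{k-|\alpha|}$ on the cylinder $\{|y|<r\}$ for $|\alpha|\le k$.
So the derivatives of order less than $k$ are Lipschitz on the cylinder and vanish on its boundary, and $\varphi\in W^{k,\infty}(\R^d)$.
The identity $D(\ell^k\,\cdot)=\tilde D$ now gives (\ref{eq:local}), which proves the claim.

\textbf{Step 5: exhaustion.}
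Start with $O_0=O$ and $\rho_0=\rho$.
Given an admissible $\rho_i$ on an open set $O_i$, use Lemma~\ref{lem:vitali} to cover almost all of $O_i$ by disjoint lenses for which the claim holds.
Define $h$ on their lower halves.
Let $O_{i+1}$ be the union of their upper halves, and put $\rho_{i+1}=\rho_i+e$ there.
Inside each lens of the first stage, the volume of $O_i$ halves at every stage.
So $h$ is eventually defined at almost every point of $O$, and it is cellwise rational.

Let $f_i(x)$ equal $\int f(z)\rho_i(x,z)\,dz$ on $O_i$, $f(h(x))$ on $O\setminus O_i$, and $0$ outside $O$.
Then $|f_i|\le\sup|f|$.
By (\ref{eq:local}), $f_{i+1}-f_i$ is almost everywhere a countable sum of functions $D\varphi$ with disjoint supports.
By (\ref{eq:stein}) and dominated convergence, $\E[f_{i+1}(X)\mid W]=\E[f_i(X)\mid W]$.
Since $f_i(X)\to\one_O(X)f(h(X))$ almost surely, the proposition follows.
\end{proof}

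\subsection{Proof for Theorem \ref{thm:exist}}

\begin{proof}
We first note that rational models are stable under two operations: conditioning on $\{X\in C\}$ for a cell $C$ of positive probability, and appending a rational function of $X$ to $S$.
Indeed, $X$ has a density, so on each component where $w>0$, a nonzero polynomial in $X$ is a nonzero rational function of $U$.
It suffices to multiply $P$ by the numerators and denominators of the finitely many such functions involved.

We use induction on $d-q$.
Theorem~\ref{thm:stein} and Proposition~\ref{pro:lens}, with $O=\R^d$, $\cZ=[0,1]$ and $\rho=1$, give a cellwise rational $h_1$ such that $h_1(X)$ is uniform and independent of $S$.
This settles the case $d-q=1$.

If $d-q>1$, condition on a cell $C$ of $h_1$ with positive probability, and regard $(S,h_1(X))\in\R^{q+1}$ as the sensitive attribute.
By induction there is a cellwise rational $h_C$ such that, given $X\in C$, the vector $h_C(X)$ is uniform on $[0,1]^{d-q-1}$ and independent of $(S,h_1(X))$.
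Put $h=(h_1,h_C)$ on $C$, and $h=0$ on cells of probability zero.
Then $h$ is cellwise rational, and $h(X)$ is uniform and independent of $S$.

The image under $h$ of a cell of positive probability has positive measure.
By Sard's theorem, $h$ has rank $d-q$ at some point of the cell.
Being rational, it has this rank outside a proper algebraic subset.
The statement on level sets follows from the implicit function theorem.
\end{proof}

\subsection{Proof for Theorem \ref{thm:derand}}

\begin{proof}[Proof of case 1]
Take a connected component of the open set on which $\pi$ is analytic.
Discard the labels $j$ for which $\pi_j$ vanishes identically on it.
Remove the zero sets of the other $\pi_j$, which are relatively closed and null, and call the remaining set $O$.
Let $\cZ$ be the union of the intervals $[2j,2j+1]$ over the remaining labels, and let $\rho(x,z)=\pi_j(x)$ on the $j$th interval.
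This density is admissible.
Take $h$ from Proposition~\ref{pro:lens}, and put $g=j$ where $h\in[2j,2j+1]$.
Summing over the countably many components gives (\ref{eq:derand}).
\end{proof}

\begin{proof}[Proof of case 2]
Take $D$ and $\cN$ from the second part of Theorem~\ref{thm:stein}.
Choose a linear form $t$ of norm one with $t(v_i)\ne0$ for all $i$, and rescale the factors of $D$ so that $t(v_i)=1$.
With $\partial_A=\prod_{i\in A}\partial_{v_i}$, expanding the product gives
$$D=\partial_{[k]}+\sum_{A\subsetneq[k]}b_A\partial_A$$
for some polynomials $b_A$.
Let $B$ be a closed ball of radius $r$ about $x_0$ that is disjoint from $\cN$, and suppose that all $\pi_j\ge c>0$ on $B$.
Let $B'$ be the concentric closed ball of radius $r/2$.

\textbf{Step 1: functions with small line integrals can be corrected outside $B'$.}
Consider the bounded measurable functions on the half-space $\{t(x-x_0)<2r\}$ that vanish where $t(x-x_0)<-2r$, with the essential supremum norm.
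On this space, the operators
$$I_iu(x)=\int_0^\infty u(x-sv_i)\,ds$$
commute, have norm at most $4r$, and satisfy $\partial_{v_i}I_iu=u$.
Put $I_A=\prod_{i\in A}I_i$ and $T=\one_B\sum_{A\subsetneq[k]}b_AI_{[k]\setminus A}$.
For all small $r$ we have $\|T\|\le1/2$. Fix such an $r$. The constants $C$ below depend only on $D$ and $B$.

Let $u$ vanish outside $B'$, and put $\theta=\max_i\|I_iu\|_\infty$.
Every term of $T$ contains a factor $I_i$, so $\|Tu\|_\infty\le C\theta$.
Hence $u'=(1+T)^{-1}u$ satisfies $\|u'-u\|_\infty\le C\theta$, and $\|I_Au'\|_\infty\le C\theta$ for every nonempty $A$.
The function $\varphi=I_{[k]}u'$ has $\partial_A\varphi=I_{[k]\setminus A}u'$. Therefore
$$D\varphi=u'+Tu'=u\quad\text{on }B,\qquad\|\partial_A\varphi\|_\infty\le C\theta\quad(A\subsetneq[k]).$$
Fix a smooth $\chi$ that equals $1$ on $B'$ and is supported in the interior of $B$. By Leibniz's rule,
\begin{equation}\label{eq:sweep}
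D(\chi\varphi)=u+e,\qquad\|e\|_\infty\le C\theta ,
\end{equation}
where $e$ vanishes outside $B\setminus B'$ and depends linearly on $u$.
All the derivatives $\partial_A(\chi\varphi)$ are bounded, so $\E[(u+e)(X)\mid W]=0$.

\textbf{Step 2: derandomization on $B'$.}
Cut $B'$ by a grid of cubes of side $a$, and define $g$ on each piece by Lemma~\ref{lem:xray}.
Put $u_j=(\one_{\{g=j\}}-\pi_j)\one_{B'}$.
The pieces are convex. So a half-line starting at $x$ meets each piece not containing $x$ either in a complete chord or not at all.
For almost every $x$, only the piece containing $x$ contributes to $I_iu_j(x)$.
Hence $\|I_iu_j\|_\infty\le Ca$.

Let $e_j$ be the correction in (\ref{eq:sweep}) for $u_j$.
By linearity $\sum_je_j=0$, and $|e_j|\le c/2$ when $a$ is small.
Replace $\pi$ by the deterministic rule $g$ on $B'$, and by $(\pi_j+e_j)_j$ on $B\setminus B'$.
This leaves every $\E[\pi_j(X)\mid W]$ unchanged, and the new probabilities are at least $c/2$ on $B\setminus B'$.

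\textbf{Step 3: exhaustion.}
Start with $O_0=\R^d\setminus\cN$, and repeat Step 5 of the proof of Proposition~\ref{pro:lens} with balls in place of lenses.
At each stage the probabilities are locally bounded away from zero on the open set $O_i$, and $O_{i+1}$ is the union of the interiors of the shells $B\setminus B'$.
Inside each ball of the first stage, the volume of $O_i$ shrinks by the factor $1-2^{-d}$ at every stage.
So $g$ is defined almost everywhere, and dominated convergence gives (\ref{eq:derand}).
\end{proof}

\subsection{Proof for Corollary \ref{cor:acc}}

\begin{proof}
1) Take a cellwise constant $g$ from Theorem~\ref{thm:derand}.
Since $\GDP(\pi)=0$, the decision $g(X)$ is independent of $S$.
Apply Theorem~\ref{thm:exist} conditionally on each cell of $g$ that has positive probability.
This gives a cellwise rational $\tilde h$ such that $\tilde h(X)$ is uniform and independent of $(g(X),S)$.
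Let $m_j=\mbP(g(X)=j)$. On $\{g=j\}$, replace the first coordinate $\tilde h_1$ by $\sum_{i<j}m_i+m_j\tilde h_1$.
The resulting encoder is cellwise rational, and its output is uniform and independent of $S$.
Its first coordinate determines $g(X)$ through a step function.
The statement on level sets follows as in the proof of Theorem~\ref{thm:exist}.

2) If $h$ is perfectly fair, then $f\circ h$ has $\GDP=0$. So the left side is at least the right side.
Conversely, choose $\pi^{(i)}$ with $\GDP(\pi^{(i)})\to0$ and $\cL(\pi^{(i)})\to\lim_{\delta\downarrow0}\cL^*(\delta)$.
A subsequence converges weak$^*$ in $L^\infty(\mbP_X)^J$ to a randomized classifier $\pi$, and $\cL(\pi)$ equals this limit.
For bounded $\psi$,
$$|\mathrm{Cov}(\pi^{(i)}_j(X),\psi(S))|\le\sup|\psi|\cdot\GDP(\pi^{(i)})\to0 .$$
The covariance is weak$^*$ continuous, so $\GDP(\pi)=0$.
Apply the second case of Theorem~\ref{thm:derand} to the probabilities $(1-\epsilon)\pi_j+\epsilon/J$.
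The resulting $g(X)$ is independent of $S$ and has risk $\cL(\pi)+O(\epsilon)$.
Take $h=g$, let $f$ be the identity, and let $\epsilon\downarrow0$.
\end{proof}

\subsection{Proof for Proposition \ref{pro:sharp}}

\begin{proof}
We use the completeness of the Gaussian location family: if $a$ is bounded and $\E a(\theta+\xi)=0$ for all real $\theta$, then $a=0$ almost everywhere.

1) Let $X'$ consist of the first $\min(d,q)$ coordinates of $X$. The other coordinates are independent of $(X',S)$.
For an event $A$ determined by $h(X)$, put $a(X')=\mbP(A\mid X')-\mbP(A)$.
Fairness gives $\E[a(X')\mid S]=0$, so $a=0$.
Hence $h(X)$ is independent of $X'$.
If $d\le q$, then $X'=X$ and $h(X)$ is constant.
If $d>q$, the conditional law of $X$ given $h(X)$ projects to a Gaussian law on $\R^q$, whereas a set of Hausdorff dimension less than $q$ projects to a null set.

2) Let $U\in\R^2$ be standard Gaussian conditioned on $0<U_1<1$, and let $S=U_1$, with median $s_0$.
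Let $B=\one\{U_2>c\}$, where $c$ is chosen so that $\mbP(B=1)=1/3$.
Put $X=S+B$, and let $Y$ be the indicator of $\{B=1,S<s_0\}\cup\{B=0,S>s_0\}$.
Predict $1$ with probability $1$ on the first of these events, $1/2$ on the second, and $0$ elsewhere.
This rule has positive rate $1/3$ for almost every $s$, and error $1/6$.

A deterministic rule $g$ with values in $\{0,1\}$ has positive rate $\frac23g(s)+\frac13g(s+1)$.
This rate determines the pair $(g(s),g(s+1))$. If it is constant, then $g(X)$ is a function of $B$.
Since $\mbP(Y=1\mid B)=1/2$, the error is $1/2$.

3) Put $\theta(s)=(e^{a_1s},\dots,e^{a_ds})$.
Suppose first that the $a_i$ are linearly independent over $\mathbb Q$, and that the event $\{X\in A\}$ is independent of $S$.
The function $F(\theta)=\mbP(\theta+\xi\in A)-\mbP(X\in A)$ extends to an entire function on $\C^d$.
We have $F(\theta(s))=0$ on $[0,1]$, and hence for all $s\in\C$.
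By Kronecker's theorem, $\theta(i\R)$ is dense in the torus $\{|\theta_1|=\dots=|\theta_d|=1\}$.
So $F$ vanishes on this torus, and by Cauchy's formula $F=0$.
Completeness gives $\mbP(X\in A)\in\{0,1\}$.

Suppose instead that $\alpha\cdot a=\alpha'\cdot a$ for two distinct multi-indices $\alpha,\alpha'$.
Gaussian integration by parts gives $\E[(x_i-\partial_i)\varphi(X)\mid S]=\theta_i(S)\E[\varphi(X)\mid S]$.
Since $\theta^\alpha=\theta^{\alpha'}$, the operator $(x-\partial)^\alpha-(x-\partial)^{\alpha'}$ is a common Stein operator.
Proposition~\ref{pro:lens} then gives a perfectly fair encoder with uniform output.

4) For $1<s<2$, the conditional density of $X_1$ given $S=s$ is $1/(x\log s)$ on $(1,s)$.
Fix $z$, and let $c=\mbP(h(X)\le z)$.
By semialgebraic cell decomposition \cite{bcr}, for $s$ in some interval the set $\{x\in(1,s):h(x,s/x)\le z\}$ is a finite union of points and intervals whose endpoints are continuous semialgebraic functions of $s$.
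Its conditional probability is therefore $\log b(s)/\log s$, with $b$ continuous and semialgebraic.
Fairness gives $b(s)=s^c$ on that interval, which forces $c\in\mathbb Q$.

Thus the distribution function of $h(X)$ takes only rational values.
It has finitely many jumps, because a semialgebraic function on $\R^2$ has only finitely many two-dimensional level sets.
Between the jumps it is continuous, and hence constant.
\end{proof}

\end{document}
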